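# The Sample and Time Complexity of Configurable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Configurable Markov Decision Process (Conf-MDP) asks for the best policy together with the best environment in a given model space. Existing learning methods improve the pair locally. In this paper, we determine the cost of finding a *globally* near-optimal pair when the model space is the convex hull of $M$ unknown vertex models. Let $S$ and $A$ be the numbers of states and actions, $H$ the effective horizon, and $\epsilon$ the accuracy on the normalized return. We prove that the minimax number of calls to a generative model is $\widetilde\Theta(MSAH\min\{S,M,H\}/\epsilon^2)$. Learning one configuration is therefore harder, by the factor $\min\{S,M,H\}$, than learning to select a vertex model freely at every step. Our algorithm runs in time $\exp(\widetilde O(H/\epsilon))$. Under the Exponential Time Hypothesis, the exponent of $H/\epsilon$ cannot be lowered, even when the models are known.

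## 1. Introduction

In a Markov Decision Process (MDP) (Puterman, 2014), the agent chooses its behavior and takes the dynamics as given. Many systems, however, have settings that are fixed before operation and that affect what the agent can achieve. Configurable MDPs (Metelli et al., 2018) make these settings part of the decision. In their *parametric* form, a configuration is a mixture of $M$ vertex models, with the same weights in every state. The shared weights are the source of the difficulty: a configuration that is best in one state may be poor in another, and the return may have several local maxima.

Metelli et al. (2018) gave a monotonically improving algorithm for known models. They showed that it can stop at a local optimum, and left the sample-based problem open. A trust-region method with a finite-sample analysis followed (Metelli et al., 2019), without a guarantee of global optimality. Solving a Conf-MDP is NP-hard (Silva et al., 2019), as are the related problems of optimizing a blind controller (Vlassis et al., 2012) or a mixture of base policies (Banijamali et al., 2018). These results do not say how much data, or how much time, a globally near-optimal configuration requires.

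For an ordinary MDP with a generative model, the answer is $\widetilde\Theta(SAH/\epsilon^2)$ samples and polynomial time, with returns normalized to $[0,1]$ (Azar et al., 2013; Li et al., 2020). The closest statistical results to ours vary the *reward* instead of the dynamics. Being ready for all rewards costs an extra factor $S$ (Jin et al., 2020). With $m$ known objectives the factor is only $\min\{S,\log(em)\}$, as Wang (2026) shows by a multiscale Bernstein argument. Our upper bound is also multiscale. However, a policy's return is linear in the reward and nonlinear in the configuration, and the answer turns out to be different.

In this paper, we settle both costs for parametric Conf-MDPs (Table 1). The upper bounds rest on two structural facts. First, the optimal value function of any configuration can be described to accuracy $\eta$ with $\widetilde O(H/\eta^2)$ bits. Second, some $\epsilon$-optimal configuration mixes only $O(H\log(eS)/\epsilon)$ vertex models. To our knowledge, these facts and the matching lower bounds are new.

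**Table 1.** Cost of an $\epsilon$-optimal solution. The ranges of the lower bounds are given in Section 5.

| Problem | Samples | Time |
|---|---|---|
| Vertex chosen at every step (an MDP with $MA$ actions) | $\widetilde\Theta(MSAH/\epsilon^2)$ | polynomial |
| Conf-MDP, upper bound | $\widetilde O(MSAH\min\{S,M,H\}/\epsilon^2)$ | $\exp(\widetilde O(H/\epsilon))$ |
| Conf-MDP, lower bound | $\widetilde\Omega(MSAH\min\{S,M,H\}/\epsilon^2)$ | $\exp((H/\epsilon)^{1-o(1)})$ under ETH |

Section 2 fixes the setting. Section 3 shows how to estimate the performance of all configurations at once. Section 4 presents the algorithm, and Section 5 the lower bounds. All proofs are in Appendix A.

## 2. Preliminaries

**Definition 2.1.** A *parametric Conf-MDP* consists of finite state and action spaces of sizes $S$ and $A$, a reward $R(s,a)\in[0,1]$, a discount factor $\gamma\in[1/2,1)$, an initial distribution $\mu$, and transition models $P_1,\dots,P_M$ with $M\ge2$. A *configuration* is a vector $\omega$ in the probability simplex $\Delta_M$. It induces the model $P_\omega=\sum_i\omega_iP_i$. All stationary policies are allowed.

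We write
$$h=1-\gamma,\qquad H=1/h,\qquad K=\min\{S,M,H\}.$$
Values are computed with the normalized reward $r=hR$, so they lie in $[0,1]$. We denote by $J(\omega,\pi)$ the expected discounted return from $\mu$ of policy $\pi$ in $P_\omega$, and by $J^*$ its maximum over both arguments. A pair is *$\epsilon$-optimal* if its return is at least $J^*-\epsilon$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polylogarithmic factors, and $c,C$ are positive universal constants.

For a model $P$ and a function $V$ on states, $PV(s,a)$ and $\mathrm{Var}_PV(s,a)$ are the mean and variance of $V(s')$ for $s'\sim P(\cdot|s,a)$. The optimal value function $V_P^*$ is the fixed point of the Bellman operator $T_PV(s)=\max_a(r+\gamma PV)(s,a)$. This operator is a monotone contraction and satisfies $T_P(W+t)=T_PW+\gamma t$ for constant $t$. Hence
$$T_PW\le W+th\ \Rightarrow\ V_P^*\le W+t,\qquad T_PW\ge W-th\ \Rightarrow\ V_P^*\ge W-t. \tag{1}$$

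The learner knows everything except the vertex models. It has a *generative model*: a query $(s,a,i)$ returns an independent sample from $P_i(\cdot|s,a)$. Queries may be adaptive. One query simulates a transition of any $P_\omega$, by first drawing $i\sim\omega$.

## 3. Performance Estimation

Let $\widehat P_i$ be the empirical model built from $n$ queries to each triple $(s,a,i)$, and let $\widehat P_\omega=\sum_i\omega_i\widehat P_i$. Since the configuration will be chosen after seeing the data, we need $V^*_{\widehat P_\omega}$ to be accurate for all $\omega$ simultaneously.

### 3.1. Certificates

We approximate value functions by functions whose Bellman residual is small relative to their local variance.

**Definition 3.1.** A function $V\in[0,1]^S$ is an *$\eta$-certificate* for $P$ if, in every state $s$,
$$(r+\gamma PV)(s,a)-V(s)\le\eta\,(\mathrm{Var}_PV(s,a)+h)\quad\text{for all }a,$$
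$$(r+\gamma PV)(s,a)-V(s)\ge-\eta\,(\mathrm{Var}_PV(s,a)+h)\quad\text{for some }a.$$
We call an action satisfying the second inequality a *witness* at $s$.

**Lemma 3.1.** *If $V$ is an $\eta$-certificate for $P$ and $\eta\le1/8$, then $\|V-V_P^*\|_\infty\le6\eta$.*

The error is not multiplied by the horizon. This is a pointwise form of the total variance argument of Azar et al. (2013). The next result shows that few certificates suffice for the whole model space.

**Proposition 3.1.** *For every $\eta\in(0,1]$ there is a set $\mathcal V_\eta$ that contains an $\eta$-certificate for every $P_\omega$ and satisfies*
$$\log|\mathcal V_\eta|\le\min\Big\{\min\{S,M\}\log\frac{3H}{\eta},\ \ \frac{8H}{\eta^2}\log M\,\log(2SA+1)\Big\}.$$

The first bound counts dimensions. The second depends only logarithmically on $S$ and $M$. To prove it, we approach $\omega$ by multiplicative updates along the model advantages of Metelli et al. (2018), and record only the state-action pair and the sign of each update. The idea of describing a distribution by a short list of multiplicative updates comes from private data analysis (Hardt & Rothblum, 2010). The set $\mathcal V_\eta$ depends on the true models and is used only in the analysis.

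### 3.2. Bound on the Estimation Error

**Theorem 3.1 (Uniform Bound).** *Let $\epsilon,\delta\in(0,1/2]$ and*
$$n\ge C\,\frac{HK}{\epsilon^2}\log^7\frac{MSAH}{\epsilon\delta}.$$
*With probability at least $1-\delta$, we have $\|V^*_{\widehat P_\omega}-V^*_{P_\omega}\|_\infty\le\epsilon$ for all $\omega\in\Delta_M$.*

When $K=H$, a single union bound over $\mathcal V_\epsilon$ would require about $H^2/\epsilon^4$ samples per triple. The proof avoids this loss by combining certificates at all dyadic accuracies into an upper and a lower solution of the empirical Bellman equation.

## 4. Global Policy-Model Search

Theorem 3.1 reduces learning to a nonconvex planning problem. We now show that the search can be restricted to configurations with small support.

### 4.1. Sparse Configurations

The key quantity is the curvature of the return, averaged over the directions that lead to the vertices $e_i$ of the simplex.

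**Lemma 4.1.** *For every policy $\pi$ and configuration $\omega$,*
$$\sum_i\omega_i\,\frac{d^2}{dt^2}J\big(\omega+t(e_i-\omega),\pi\big)\Big|_{t=0}\ \ge\ -2H(\log S+2).$$

A second derivative involves about $H^2$ pairs of time steps, but the state retains only about $\log S$ bits on the vertex models used in the past. The same intuition underlies streaming switching lemmas in cryptography (Jaeger & Tessaro, 2019; Dinur, 2020).

**Theorem 4.1 (Sparse Configurations).** *For every $\pi$, $\omega$ and integer $k\ge1$, there is a configuration $\nu$ with at most $k$ nonzero weights such that*
$$J(\nu,\pi)\ge J(\omega,\pi)-\frac{96H(\log S+2)}{k}.$$

For comparison, one can truncate the return to a polynomial of degree $\widetilde O(H)$ and use the standard grid argument on the simplex (de Klerk et al., 2006). This gives a loss of $\widetilde O(H^2/k)$. Section 5.2 shows that a loss of order $H/k$ is unavoidable.

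### 4.2. The Algorithm

The last step uses Theorem 1 of Li et al. (2020). In our normalization it states that, for any MDP and any $\epsilon\in(0,1]$, perturbed model-based planning returns an $\epsilon$-optimal policy with probability $1-\delta$, in polynomial time, from $O(SAH\epsilon^{-2}\log(SA/(\epsilon\delta)))$ samples.

> **Algorithm 1: Global Policy-Model Search (GPMS)**
>
> 1. Build $\widehat P_1,\dots,\widehat P_M$ with the $n$ of Theorem 3.1 for $(\epsilon/5,\delta/2)$.
> 2. Set $k=\lceil480H(\log S+2)/\epsilon\rceil$ and $p=\lceil5kH/\epsilon\rceil$. Let $\mathcal W$ be the set of configurations with at most $k$ nonzero weights, all multiples of $1/p$.
> 3. Solve the MDP $\widehat P_\omega$ for each $\omega\in\mathcal W$. Let $\widehat\omega$ have the largest optimal return.
> 4. Obtain $\widehat\pi$ by running the method of Li et al. (2020) on $P_{\widehat\omega}$, with fresh samples and parameters $(\epsilon/5,\delta/2)$. Return $(\widehat\omega,\widehat\pi)$.

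**Theorem 4.2.** *For $\epsilon,\delta\in(0,1)$, GPMS returns an $\epsilon$-optimal pair with probability at least $1-\delta$, using*
$$\widetilde O\Big(\frac{MSAH\min\{S,M,H\}}{\epsilon^2}\Big)$$
*queries. Its running time is $(MSH/\epsilon)^{O(H\log(eS)/\epsilon)}$ times a polynomial in the input length and $\log(1/\delta)$.*

For accuracy $\epsilon_0$ on the unnormalized return, the sample bound reads $\widetilde O(MSAH^3K/\epsilon_0^2)$. When the models are known, steps 2 and 3 give a deterministic planner, which is polynomial for fixed $\gamma$ and $\epsilon$.

## 5. Lower Bounds

In this section, we show that neither cost of GPMS can be substantially reduced.

### 5.1. Samples

**Theorem 5.1.** *Suppose $A\ge2$, $H\ge\log_2S$, $K\ge C$ and $\epsilon\le c/\log^2K$. Consider a learner that, on every Conf-MDP with these parameters, makes at most $T$ queries and returns an $\epsilon$-optimal pair with probability at least $3/4$. Then*
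$$T\ge c\,\frac{MSAH\min\{S,M,H\}}{\epsilon^2\log K}.$$

The learner faces one known reward and outputs one pair, so the factor $K$ does not come from a demand for uniform accuracy. In the hard instances, a configuration stores answers to about $K$ binary questions, and the process retrieves an answer by waiting until the relevant vertex model is drawn. The value of a triple $(s,a,i)$, once the answers are tuned to it, is then an $\ell^1$-norm of about $K$ unknown biases. Estimating such a norm is known to be expensive (Lepski et al., 1999; Cai & Low, 2011), and the learner must do so for a constant fraction of all triples.

### 5.2. Time

The reductions of Vlassis et al. (2012) and Banijamali et al. (2018) encode independent sets in mixture weights. The following variant makes the role of the horizon explicit. Let $\varphi(x)=x/(x+H-1)$.

**Proposition 5.1.** *From a graph with independence number $\alpha$ one can build, in polynomial time, a Conf-MDP with one action and deterministic vertex models such that $J^*=\gamma\varphi(\alpha)$. Every configuration with at most $k$ nonzero weights has return at most $\gamma\varphi(k)$.*

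For $2\le H\le m$ and $0\le\beta\le1$, direct substitution gives
$$\gamma\varphi(m)-\gamma\varphi((1-\beta)m)\ge\frac{\beta H}{16m}. \tag{2}$$
On the edgeless graph with $2k\ge H$ vertices, every $k$-sparse configuration therefore loses at least $H/(64k)$. Thus Theorem 4.1 is tight up to its logarithm.

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{cn})$.

**Theorem 5.2.** *Assume ETH, and let $\xi\in(0,1)$ and $C$ be any constants. No deterministic algorithm finds an $\epsilon$-optimal pair of every known Conf-MDP of encoding length $N$ in time $\exp\big(O((H/\epsilon)^{1-\xi}\log^CN)\big)$.*

The reduction works for every horizon between $2$ and the size of the formula. In particular, the conclusion holds both for fixed $H$ with $\epsilon\to0$ and for a fixed small $\epsilon$ with $H\to\infty$.

## 6. Discussion and Conclusions

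We determined the sample complexity of parametric Conf-MDPs up to logarithmic factors and, under ETH, the exponent of $H/\epsilon$ in their time complexity. One algorithm attains both.

**Is a configuration just another action?** Metelli et al. (2018) argued on modeling grounds that it is not. Our results give a quantitative reason. If the agent could select a vertex model at every step, it would face an MDP with $MA$ actions, the same unknown parameters and the same queries. Requiring one shared configuration shrinks its set of choices, yet raises the worst-case sample cost by the factor $K$, up to logarithms.

**What if configuring has a cost?** Theorem 3.1 is uniform in $\omega$. The same sample bound therefore holds when a known cost is subtracted from the return, or when only a subset of the simplex is feasible. Our running time bound does not cover these variants.

Some questions remain open. The logarithmic factors in our bounds do not match, and Theorem 5.1 does not cover $\epsilon>c/\log^2K$. Moreover, GPMS relies on a simulator. We do not know the cost of global configuration when data must be collected along trajectories, or when every pair tried during learning must perform well.

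## A. Proofs and Derivations

Since $h+\gamma=1$ and $R\in[0,1]$, convexity of the square gives, for every real $d$,
$$(r+\gamma d)^2\le h+\gamma d^2. \tag{3}$$

### Proof of Lemma 3.1

Let $\phi^\pm(z)=z\mp4\eta z^2$ and $W^\pm=\phi^\pm(V)$. Both maps have derivative in $[0,2]$ on $[0,1]$. Fix $s$. For the sign $+$ let $a$ be any action, and for the sign $-$ let $a$ be a witness. Put $y=(r+\gamma PV)(s,a)\in[0,1]$. The certificate property gives
$$\pm\big(\phi^\pm(y)-W^\pm(s)\big)\le2\eta(\mathrm{Var}_PV+h).$$
By (3) and $\gamma\ge1/2$,
$$\pm\big(r+\gamma PW^\pm-\phi^\pm(y)\big)=4\eta\big(y^2-\gamma(PV)^2-\gamma\mathrm{Var}_PV\big)\le4\eta h-2\eta\mathrm{Var}_PV.$$
Adding the two inequalities yields $\pm(T_PW^\pm-W^\pm)\le6\eta h$. Since $W^+\le V\le W^-$, the claim follows from (1). ∎

### Proof of Proposition 3.1

Rounding $V^*_{P_\omega}$ down to multiples of $\eta h$ changes each Bellman residual by at most $\eta h$. This gives a family of at most $(3H/\eta)^S$ certificates.

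Alternatively, take an $\eta h$-net of $\Delta_M$ in the $\ell^1$-norm, of size at most $(3H/\eta)^M$. If $\nu$ is the net point nearest to $\omega$, then $V^*_{P_\nu}$ is an $\eta$-certificate for $P_\omega$, because $|(P_\omega-P_\nu)V|\le\|\omega-\nu\|_1$ for $V\in[0,1]^S$.

For the last bound, fix $\omega$ and start from the uniform configuration $\nu$. Given $\nu$, define
$$V=V^*_{P_\nu},\qquad g_i=\gamma(P_i-P_\nu)V,\qquad\bar g=\sum_i\omega_ig_i=\gamma(P_\omega-P_\nu)V.$$
At every $(s,a)$ we have $|g_i|\le1$ and $\sum_i\nu_ig_i=0$. By the law of total variance, we also have $\sum_i\omega_ig_i^2\le\bar g^2+\mathrm{Var}_{P_\omega}V$.

If $|\bar g|\le\eta(\mathrm{Var}_{P_\omega}V+h)$ everywhere, then $V$ is an $\eta$-certificate for $P_\omega$, and we stop. Otherwise, choose a violating pair $(s,a)$, let $\sigma$ be the sign of $\bar g(s,a)$, and update
$$\nu_i\leftarrow\nu_i\big(1+\sigma\eta\,g_i(s,a)/4\big).$$
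The result is again a configuration with positive weights. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the update decreases $\mathrm{KL}(\omega\|\nu)$ by at least
$$\frac\eta4|\bar g|-\frac{\eta^2}{16}\big(\bar g^2+\mathrm{Var}_{P_\omega}V\big)\ \ge\ \frac\eta8|\bar g|-\frac{\eta^2}{16}\mathrm{Var}_{P_\omega}V\ \ge\ \frac{\eta^2h}{8}.$$
The divergence is nonnegative and initially at most $\log M$. So there are at most $8H\eta^{-2}\log M$ updates.

The functions $g_i$ depend on $\nu$ but not on $\omega$. Hence the final $V$ is determined by the sequence of triples $(s,a,\sigma)$. There are at most $(2SA+1)^t$ such sequences of length at most $t$, which proves the bound. ∎

### Proof of Theorem 3.1

Let $L$ be the least positive integer with $(L+1)2^{-L}\le\epsilon$. Then $L=O(\log(1/\epsilon))$ and $2^L\le2L/\epsilon$. For $0\le j\le L$, set
$$\tau=\frac{2^{-L}}{12},\qquad\eta_j=\frac{2^{-j}}{128(L+1)},\qquad\lambda_j=\tau4^j,\qquad\psi_j(z)=6\tau(2^j-1)z+\lambda_jz^2.$$
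For $|z|\le2^{-j}$ we have
$$|\psi_j(z)|\le7\tau,\qquad|\psi_j'(z)|\le8\tau2^j\le2/3. \tag{4}$$
Write $\mathcal V_j=\mathcal V_{\eta_j}$ and $\mathcal V_{-1}=\{0\}$. These sets do not depend on the samples.

**Step 1: concentration.** Take $V\in\mathcal V_j$ and $V'\in\mathcal V_{j-1}$ such that $D=V-V'$ has $\|D\|_\infty\le2^{-j}$. Let $f=D\mp\psi_j(D)$. By (4), $\|f\|_\infty\le2\cdot2^{-j}$ and $\mathrm{Var}_{P_i}f\le4\mathrm{Var}_{P_i}D$.

A centered variable $X$ with $|tX|\le1$ satisfies $\mathbb Ee^{tX}\le e^{t^2\mathbb EX^2}$. We apply this with $t=\pm\lambda_j/8$. By Markov's inequality, at any fixed $(s,a,i)$,
$$|(\widehat P_i-P_i)f|\le\frac{\lambda_j}2\mathrm{Var}_{P_i}D+\frac{8\ell_j}{n\lambda_j} \tag{5}$$
except with probability $2e^{-\ell_j}$. Choose
$$\ell_j=\log\big(4MSA(L+1)|\mathcal V_j||\mathcal V_{j-1}|/\delta\big).$$
With probability at least $1-\delta$, (5) then holds for all $j,V,V',s,a,i$ and both signs. We work on this event. Since $\sum_i\omega_i\mathrm{Var}_{P_i}D\le\mathrm{Var}_{P_\omega}D$, (5) also holds with $(\widehat P_\omega,P_\omega)$ in place of $(\widehat P_i,P_i)$, for every $\omega$.

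Let $\iota=\log(MSAH/(\epsilon\delta))$. Proposition 3.1 gives $\sum_j4^{-j}\ell_j=O(K\iota^5)$, and $\tau^{-2}=O(\iota^2/\epsilon^2)$. The assumption on $n$ therefore ensures
$$\sum_{j=0}^L\frac{8\ell_j}{n\lambda_j}\le\tau h. \tag{6}$$

**Step 2: combining the certificates.** Fix $\omega$, and write $P=P_\omega$ and $\widehat P=\widehat P_\omega$. Choose $\eta_j$-certificates $V_j\in\mathcal V_j$ for $P$. Put $V_{-1}=0$ and $D_j=V_j-V_{j-1}$. We have $\|D_0\|_\infty\le1$, and Lemma 3.1 gives $\|D_j\|_\infty\le18\eta_j\le2^{-j}$ for $j\ge1$.

For $x=(x_0,\dots,x_L)$ let $z_j=x_j-x_{j-1}$, with $x_{-1}=0$. On the convex set $Z=\{x:|z_j|\le2^{-j}\text{ for all }j\}$, define
$$\Phi^\pm(x)=x_L\mp\sum_{j=0}^L\psi_j(z_j).$$
For $j<L$,
$$\pm\partial_j\Phi^\pm=6\tau2^j+2\lambda_{j+1}z_{j+1}-2\lambda_jz_j,$$
and the last two terms have total absolute value at most $6\tau2^j$. Together with (4), this shows that on $Z$
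$$0\le\pm\partial_j\Phi^\pm\le24\tau2^j\quad(j<L),\qquad0\le\partial_L\Phi^\pm\le2=24\tau2^L. \tag{7}$$
Now set
$$W^\pm=\Phi^\pm(V_0,\dots,V_L)=\sum_j\big(D_j\mp\psi_j(D_j)\big),\qquad\mathcal E=\sum_j\lambda_j\mathrm{Var}_PD_j.$$
By the triangle and Cauchy–Schwarz inequalities, for every $j$,
$$\mathrm{Var}_PV_j\le\Big(\sum_l\sqrt{\mathrm{Var}_PD_l}\Big)^2\le\frac43\sum_l4^l\,\mathrm{Var}_PD_l=\frac{4\mathcal E}{3\tau}. \tag{8}$$

**Step 3: Bellman inequalities.** Fix $s$. For the sign $+$ let $a$ be any action. For the sign $-$ let $a$ be a witness for $V_L$. Put $x_j=V_j(s)$, $y_j=(r+\gamma PV_j)(s,a)$ and $d_j=PD_j(s,a)$. Both $x$ and $y$ lie in $Z$, since $y_0\in[0,1]$ and $y_j-y_{j-1}=\gamma d_j$ for $j\ge1$.

For all $j$ we have $y_j-x_j\le\eta_j(\mathrm{Var}_PV_j+h)$. For the sign $-$ we also have $x_L-y_L\le\eta_L(\mathrm{Var}_PV_L+h)$. The mean value theorem, with (7) and (8), gives
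$$\pm\big(\Phi^\pm(y)-W^\pm(s)\big)\le\sum_j24\tau2^j\eta_j(\mathrm{Var}_PV_j+h)\le\frac{\mathcal E}4+\tau h. \tag{9}$$
Next we expand the quadratics. Since $\psi_0$ has no linear term, all linear terms cancel, and (3) gives
$$\pm\big(r+\gamma PW^\pm-\Phi^\pm(y)\big)=\tau(y_0^2-\gamma d_0^2)+\sum_{j\ge1}\lambda_j(\gamma^2-\gamma)d_j^2-\gamma\mathcal E\le\tau h-\gamma\mathcal E. \tag{10}$$
Finally, summing (5) over $j$ and using (6),
$$\gamma|(\widehat P-P)W^\pm|\le\frac{\gamma\mathcal E}2+\tau h. \tag{11}$$
Add (9), (10) and (11). The coefficient of $\mathcal E$ is $1/4-\gamma/2\le0$, so
$$\pm\big(T_{\widehat P}W^\pm-W^\pm\big)\le3\tau h.$$

By (1), $W^--3\tau\le V^*_{\widehat P}\le W^++3\tau$. Moreover, $\|W^\pm-V_L\|_\infty\le7(L+1)\tau$ by (4), and $\|V_L-V_P^*\|_\infty\le6\eta_L\le\tau$. Hence
$$\|V^*_{\widehat P}-V_P^*\|_\infty\le11(L+1)\tau\le\epsilon.\qquad∎$$

### Proof of Lemma 4.1

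In this proof $P_i$ and $r$ denote the state kernels and the reward vector induced by $\pi$. Let
$$P=P_\omega,\qquad G=(I-\gamma P)^{-1},\qquad V=Gr,\qquad g_i=\gamma(P_i-P)V,\qquad v=\sum_i\omega_ig_i^2.$$
Then $|g_i|\le1$ and $\sum_i\omega_ig_i=0$. Since $\gamma PV=V-r$,
$$v\le\gamma^2\mathrm{Var}_PV=\gamma^2P(V^2)-(V-r)^2\le2h-(I-\gamma P)V^2.$$
Applying $G$ gives $Gv\le2$.

Differentiating the resolvent twice shows that the left side of the lemma equals $2X$, where
$$X=\gamma\sum_i\omega_i\,\mu^\top G(P_i-P)Gg_i=\gamma\sum_i\omega_i\,\mu^\top GP_iGg_i.$$
Generate a trajectory by drawing $s_0\sim\mu$, independent indices $i_t\sim\omega$, and $s_{t+1}\sim P_{i_t}(\cdot|s_t)$. Expanding both resolvents,
$$X=\sum_{u\ge1}\gamma^u\,\mathbb E\,Y_u(s_u),\qquad Y_u(s)=\sum_{t<u}g_{i_t}(s).$$
For a fixed state $s$, $Y_u(s)$ is a sum of $u$ independent centered variables in $[-1,1]$, each of variance $v(s)$. Hence $\mathbb Ee^{-Y_u(s)-uv(s)}\le1$. By Jensen's inequality,
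$$\mathbb E\big[-Y_u(s_u)-uv(s_u)\big]\le\log\sum_s\mathbb Ee^{-Y_u(s)-uv(s)}\le\log S.$$
Therefore
$$-X\le H\log S+\sum_uu\gamma^u\mu^\top P^uv=H\log S+\gamma\mu^\top PG(Gv)\le H(\log S+2).\qquad∎$$

### Proof of Theorem 4.1

Let $\Gamma=H(\log S+2)$. Suppose that $\omega$ has $m\ge2$ nonzero weights, and put $\lambda=48\Gamma m^{-3/2}$. Among the configurations supported within the support of $\omega$, let $\nu$ maximize
$$F(\nu)=J(\nu,\pi)-\lambda\sum_i\sqrt{\nu_i}.$$
From $F(\nu)\ge F(\omega)$ we get $J(\nu,\pi)\ge J(\omega,\pi)-\lambda\sqrt m=J(\omega,\pi)-48\Gamma/m$.

Let $m'$ be the size of the support of $\nu$. For $i$ in this support, small steps along both $e_i-\nu$ and its opposite are feasible. So the second derivative of $F$ in that direction is nonpositive. Averaging with weights $\nu_i$ and applying Lemma 4.1,
$$2\Gamma\ \ge\ \frac\lambda4\sum_{i:\nu_i>0}\nu_i^{-3/2}\,\nu_i(1-\nu_i)\ \ge\ \frac\lambda4\sqrt{m'}\,(m'-1).$$
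The last step uses $\sum\nu_i^{-1/2}\ge m'^{3/2}$ and $\sum\nu_i^{1/2}\le\sqrt{m'}$. Thus $\sqrt{m'}(m'-1)\le m^{3/2}/6$.

If $m'>m/2$, then $m'\ge2$ and $\sqrt{m'}(m'-1)\ge m'^{3/2}/2>m^{3/2}/6$, a contradiction. So the support is at least halved, at a loss of at most $48\Gamma/m$. We repeat this while the support size exceeds $k$. The losses are dominated by a geometric series with sum $96\Gamma/k$. ∎

### Proof of Theorem 4.2

Apply Theorem 4.1 to an optimal pair of the empirical Conf-MDP. It gives a $k$-sparse configuration that loses at most $\epsilon/5$. This configuration is within $\ell^1$-distance $k/p$ of a point of $\mathcal W$. By the resolvent identity, the return of a fixed policy is $H$-Lipschitz in $\omega$ for this norm, so rounding loses at most another $\epsilon/5$.

Thus $\widehat\omega$ is $2\epsilon/5$-optimal in the empirical problem. On the event of Theorem 3.1, its true optimal return is at least $J^*-4\epsilon/5$. Step 4 loses at most $\epsilon/5$, and the two failure probabilities sum to $\delta$.

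The query bound follows from Theorem 3.1 and the result of Li et al. (2020). Step 3 solves at most $(M(p+1))^k$ MDPs, each by linear programming, which gives the running time. ∎

### Proof of Theorem 5.1

**Step 1: the instances.** Let $q=\lfloor K/8\rfloor$ and $d=\lfloor\log_2S\rfloor-2$. The states are:

- the nodes of a complete binary tree of depth $d$, whose root is the initial state;
- $2q$ *question states* $(j,\sigma)$, with $1\le j\le q$ and $\sigma=\pm1$;
- an absorbing goal with $R=1$, and an absorbing sink.

All other rewards are zero, and unreachable absorbing states bring the total to $S$. At internal nodes, under every vertex model, the first action goes left and the others go right.

There are $2q$ *answer models*, also indexed by $(j,\sigma)$. The other vertex models are *probe models*. At question state $(j,\sigma)$, for every action, answer model $(j,\sigma)$ moves to the goal and answer model $(j,-\sigma)$ moves to the sink. All other models stay.

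At a leaf, answer models stay. An *arm* is a triple of a leaf, an action and a probe model, so there are $N\ge MSA/16$ arms. Each arm has an unknown vector $\theta\in[-B,B]^q$, where $B\le1$ is chosen below. The arm stays with probability $1-h$ and moves to $(j,\sigma)$ with probability $h(1+\sigma\theta_j)/(2q)$.

**Step 2: the optimal return.** Let $\rho$ be the largest value of $\|\theta\|_1/q$ among the arms. We claim that
$$\Lambda(1+\rho)\le J^*\le\Lambda(1+\rho)+B^2, \tag{12}$$
where $\Lambda\ge1/60$ does not depend on the vectors $\theta$.

It suffices to consider deterministic policies, each of which selects one leaf and one action there. Let $w_j=\omega_{j,+}+\omega_{j,-}$, $b=\sum_jw_j$ and $h'=h/\gamma$. If $b=1$, the return is zero. Otherwise, let $\bar\theta$ be the average of the vectors at that leaf and action, weighted by the probe weights. Then $\|\bar\theta\|_1/q\le\rho$. Solving the Bellman equations gives
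$$J=\gamma^d\,\frac{\gamma(1-b)}{1+\gamma(1-b)}\,U,\qquad U=\sum_{j,\sigma}\frac{1+\sigma\bar\theta_j}{2q}\cdot\frac{\omega_{j,\sigma}}{h'+w_j}.$$
Put $u_j=1+|\bar\theta_j|$, let $\bar u$ be their mean, and let $\kappa=qh'/(b+qh')$. By Cauchy–Schwarz, $\sum_ju_j/(h'+w_j)\ge(\sum_j\sqrt{u_j})^2/(b+qh')$. Hence
$$2U\le\frac1q\sum_j\frac{u_jw_j}{h'+w_j}\le\bar u-\kappa\Big(\frac1q\sum_j\sqrt{u_j}\Big)^2\le(1-\kappa)(1+\rho)+B^2.$$
The last step holds because the numbers $\sqrt{u_j}$ have variance at most $B^2$.

Conversely, select the best arm, give weight $1-b$ to its probe model, and give weight $b/q$ to each answer model $(j,\operatorname{sign}\theta_j)$, with $\operatorname{sign}0=1$. Then $2U=(1-\kappa)(1+\rho)$. This proves (12) with
$$\Lambda=\max_{b\in[0,1]}\ \gamma^d\cdot\frac{\gamma(1-b)}{1+\gamma(1-b)}\cdot\frac{b}{2(b+qh')}.$$
We have $d\le H$ and $qh'\le1/4$. At $b=1/2$ the three factors are therefore at least $1/4$, $1/5$ and $1/3$.

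**Step 3: two priors.** We use Lemma 1 of Cai & Low (2011), with Bernstein's approximation bound recalled there. It states that, for every even $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $D$ and
$$\mathbb E_{\nu_1}|t|-\mathbb E_{\nu_0}|t|\ge\zeta:=c_1/D,$$
where $c_1>0$ is universal.

Let $D$ be the least even integer with $2^D\ge100q$, and set $B=960\epsilon/\zeta$. If the constant in $\epsilon\le c/\log^2K$ is small enough, then $B^2\le\min\{4\epsilon,1/12\}$.

For $e\in\{0,1\}$, draw $t\sim\nu_e^{\otimes q}$ and condition on $\|t\|_1/q$ being within $\zeta/4$ of its mean. Let $Q_e$ be the resulting law of $\theta=Bt$. By Chebyshev's inequality, the conditioning removes probability at most $4/(q\zeta^2)$, which is at most $0.01$ for $K\ge C$.

Under the *null* hypothesis, all arms are drawn independently from $Q_0$. Under the *alternative*, one uniformly random arm is drawn from $Q_1$ instead. Define
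$$J_0=\Lambda\big(1+B(\mathbb E_{\nu_0}|t|+\zeta/4)\big)+B^2.$$
By (12), $J^*\le J_0$ under the null. Under the alternative, $J^*\ge J_0+\Lambda B\zeta/2-B^2\ge J_0+4\epsilon$.

**Step 4: from a learner to a test.** Run the learner, then estimate the return of its output by simulation. A trajectory stopped before each transition with probability $h$ costs at most $H$ queries on average, and its last reward $R$ has mean $J$. By Chebyshev's and Markov's inequalities, a fixed budget of $O(H/\epsilon^2)$ queries gives an $\epsilon$-accurate estimate with probability at least $0.99$.

Accept if the estimate exceeds $J_0+3\epsilon/2$. This test uses at most $T'=T+O(H/\epsilon^2)$ queries. It accepts with probability at most $0.01$ under the null, and at least $0.74$ under the alternative.

**Step 5: one arm is hard to test.** Let $m=\lfloor D/(12B^2)\rfloor\ge D$ and $n=\lfloor mqH/6\rfloor$. We show that the laws of the first $n$ responses of an arm under $Q_0$ and $Q_1$ are within total variation distance $0.04$.

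First consider the unconditioned priors. Each response is either "stay" or a pair $(j,\sigma)$. The sequence of responses with signs omitted is independent of $\theta$. The number of occurrences of a given $j$ is binomial with mean at most $m/6$, so it exceeds $m$ with probability at most $(e/6)^m\le2^{-D}$.

Given the sequence without signs, the sign strings of different $j$ are independent. A string of $m'\le m$ signs has density $\mathbb E_t\prod_l(1+Bt\sigma_l)$ with respect to the uniform law. Under the two priors, its Fourier coefficients agree up to degree $D$, and those of degree $l$ differ by at most $2B^l$. By Cauchy–Schwarz and Parseval's identity, the total variation distance between the two laws of the string is at most
$$\Big(\sum_{l>D}\binom mlB^{2l}\Big)^{1/2}\le\Big(\sum_{l>D}(e/12)^l\Big)^{1/2}\le2^{-D}.$$
Summing over $j$ and restoring the conditioning gives $2q2^{-D}+0.02\le0.04$.

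**Step 6: adaptivity.** Draw a null instance, the response sequences of all arms, and an independent uniform arm $z$. Obtain an alternative instance by replacing only arm $z$, with its first $n$ responses maximally coupled to the original ones. Run the test on both instances with the same internal randomness.

The two runs coincide unless the coupled responses differ or the null run queries $z$ more than $n$ times. Since $z$ is independent of the null run, the latter event has probability at most $T'/(nN)$. Thus $0.73\le0.04+T'/(nN)$, and so $T'\ge nN/2$.

Finally,
$$n=\Omega\Big(\frac{qHD}{B^2}\Big)=\Omega\Big(\frac{KH}{\epsilon^2\log K}\Big).$$
For $K\ge C$ the simulation cost $O(H/\epsilon^2)$ is at most $nN/4$. Hence $T\ge nN/4$, as required. ∎

### Proof of Proposition 5.1

The states are an initial state, the vertices of the graph, and an absorbing sink. The reward $R$ is $1$ at graph vertices and $0$ elsewhere. There is one model $P_u$ for each graph vertex $u$. It sends the initial state to $u$. It sends $v$ to the sink if $u$ is in the closed neighborhood $N[v]$, and leaves $v$ in place otherwise.

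With $p_v=\sum_{u\in N[v]}\omega_u$, the return is
$$\gamma\sum_{v:\omega_v>0}\omega_v\frac{h}{h+\gamma p_v}=\gamma\sum_{v:\omega_v>0}\omega_v\,\varphi(1/p_v)\le\gamma\varphi\Big(\sum_{v:\omega_v>0}\frac{\omega_v}{p_v}\Big),$$
by concavity of $\varphi$.

We bound the last sum by the weighted Caro–Wei argument. Give each vertex in the support an independent exponential clock of rate $\omega_v$. The vertices that ring first in their closed neighborhood form an independent set, whose expected size is $\sum_v\omega_v/p_v$. This sum is therefore at most $\alpha$ and at most the size of the support. Since $\varphi$ is increasing, both upper bounds follow. The uniform distribution on a maximum independent set attains $\gamma\varphi(\alpha)$. ∎

### Proof of Theorem 5.2

The sparsification lemma (Impagliazzo et al., 2001) and the quasilinear PCP theorem (Dinur, 2007) give a rational $\beta\in(0,1)$ with the following property. Under ETH, for every $\xi'>0$, no algorithm with running time $\exp(O(m^{1-\xi'}))$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\beta)m$ clauses can be satisfied.

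Given such a formula, form the usual graph on its literal occurrences, joining two occurrences if they share a clause or contradict each other. Its independence number is the largest number of simultaneously satisfiable clauses. Apply Proposition 5.1 with any integer $H\in[2,m]$, and set $\epsilon=\beta H/(32m)$.

By (2), the optimal returns in the two cases differ by at least $2\epsilon$. Evaluating an $\epsilon$-optimal configuration exactly therefore distinguishes them. Here $H/\epsilon=32m/\beta$ and $N$ is polynomial in $m$. An algorithm with the stated running time would thus distinguish the cases in time $\exp(O(m^{1-\xi/2}))$, contradicting ETH. ∎
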